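\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}
\numberwithin{equation}{section}

\title[Short proofs for the BAP problem]{Short proofs of uniqueness and existence theorems for best approximation pairs in a normed space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A best approximation pair (BAP) for two subsets of a normed space is a pair of points at which the distance between the subsets is attained. Reem and Censor proved two uniqueness theorems for BAPs of finite intersections of convex sets, and an existence theorem with 32 alternative hypotheses. We give shorter proofs of all three theorems in their full generality. Uniqueness follows by examining the midpoint of two BAPs, and needs no auxiliary lemma. Existence is reduced to one extraction of subsequences. In the case of Voronoi cells a second midpoint argument gives a BAP explicitly, and polyhedra are handled without any theory of projection methods. Several of the existence statements are thereby extended to larger classes of spaces.
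\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

\subsection{Background}
Given nonempty subsets $A$ and $B$ of a normed space $X$, the best approximation pair (BAP) problem asks for $(a,b)\in A\times B$ with
\begin{equation}\label{eq:BAP}
\|a-b\|=\dist(A,B):=\inf\{\|x-y\|\mid x\in A,\ y\in B\}.
\end{equation}
Cheney and Goldstein \cite{CG} studied it for closed convex sets in a Hilbert space. Results in more general normed spaces can be found in \cite{Luo,Pai,Xu83,Xu88}. Existence and uniqueness both matter for algorithms: for example, the method of Censor, Mansour and Reem \cite{CMR} for two finite intersections of convex sets is shown to converge when there is exactly one BAP.

The work closest to this note is that of Reem and Censor \cite{RC}, which also surveys the history and the applications of the problem. It contains three theorems. The principal uniqueness result, \cite[Theorem 4.5]{RC}, concerns finite intersections of convex sets in a strictly convex space, and shows that non-uniqueness forces parallel intervals in the boundaries of two of the intersected sets. Its companion, \cite[Theorem 4.2]{RC}, treats strictly convex sets and an arbitrary norm. The existence result, \cite[Theorem 5.1]{RC}, lists 32 sufficient conditions.

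\subsection{Contributions and motivation}
Our purpose is to prove these three theorems more simply. No result of \cite{RC} is used, and the only outside input is the list (F1)--(F4) of textbook facts in Section \ref{sec:Prelim}.

The original proof of \cite[Theorem 4.5]{RC} rests on eight lemmas \cite[Lemmas 3.1, 3.2, 3.5--3.10]{RC}. It locates the relevant sets by an infinite pigeonhole argument, and it excludes collinear intervals by considering four cases. Here both tasks are done by one observation: if $(a,b)$ is the midpoint of two BAPs, then $a$ cannot move towards $b$ without leaving $A$. The resulting proof takes three short paragraphs (Proposition \ref{prop:Mid}) and yields \cite[Theorem 4.2]{RC} at the same time.

For existence, three arguments of \cite{RC} are replaced. For Voronoi cells, an explicit formula (Proposition \ref{prop:Voronoi}) takes the place of two proofs of weak closedness and two coercivity estimates. For polyhedra in a Hilbert space, the results on cyclic projections quoted from \cite{BBL} give way to an elementary identity, which also covers the affine cases, and to elimination of variables (Lemma \ref{lem:Closed}). For locally compact convex sets, one fixed homothety replaces a sequence of homotheties (Lemma \ref{lem:Local}). Many of the other conditions already have short proofs in \cite{RC}, and there the gain is only that the compactness argument is carried out once. Remarks \ref{rem:Unique} and \ref{rem:Exist} say where the ingredients come from.

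\subsection{Paper layout}
Section \ref{sec:Prelim} fixes the terminology. Section \ref{sec:Aux} states three lemmas, which are proved in the Appendix. Uniqueness is proved in Section \ref{sec:Unique} and existence in Section \ref{sec:Exist}. Section \ref{sec:Examples} contains examples.

\section{Preliminaries}\label{sec:Prelim}
Throughout, $X$ is a real or complex normed space and $A,B\subseteq X$ are nonempty. A reflexive space is understood to be a Banach space. We write $d(x,B):=\dist(\{x\},B)$ and $A\pm B:=\{x\pm y\mid x\in A,\ y\in B\}$.

A set $C$ is \emph{strictly convex} if the open interval between any two distinct points of $C$ lies in $\Int(C)$. The space $X$ is strictly convex if its closed unit ball is, and then two distinct points of a sphere never have their midpoint on that sphere. An interval $[x,y]$ is \emph{nondegenerate} if $x\ne y$. Two nondegenerate intervals are \emph{strictly parallel} if the real lines through them are disjoint and lie in a common real affine plane. This is all the terminology that Section \ref{sec:Unique} requires.

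The set $B$ is \emph{proximinal with respect to} $A$ if each point of $A$ has a nearest point in $B$. A set is \emph{boundedly compact} if it meets each closed ball in a compact set. It is \emph{polyhedral} if it is described by finitely many inequalities $g_i(x)\le\beta_i$, with $g_i:X\to\R$ continuous and real-linear. A \emph{generalized hypercylinder} with base $C$ is a set $L+(C-c)$, where $L$ is a real line and $L\cap C=\{c\}$. The \emph{Voronoi cell} of a nonempty set $P$ with respect to $A$ is
\[
V(P,A):=\{z\in X\mid d(z,P)\le d(z,A)\}.
\]
We give $X^2$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$. The pair $(A,B)$ is \emph{coercive} if $A\cup B$ is unbounded and $\|x-y\|\to\infty$ as $\|(x,y)\|\to\infty$ in $A\times B$. A sequence $((a_k,b_k))$ in $A\times B$ is \emph{minimizing} if $\|a_k-b_k\|\to\dist(A,B)$.

The letter $\tau$ denotes the norm topology, the weak topology or, if $X$ is the dual of a Banach space, the weak-star topology. We abbreviate ``weakly sequentially compact'' and ``weakly sequentially closed'' to \emph{ws-compact} and \emph{ws-closed}. The following facts are standard; see, e.g., \cite[Chapters 1--3]{Meg}.
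\begin{enumerate}[(F1)]
\item Closed convex sets are weakly closed, so continuous convex functions on $X$ are weakly lower semicontinuous. The norm is $\tau$-lower semicontinuous.
\item A $\tau$-convergent sequence is bounded. Hence so is a $\tau$-sequentially compact set.
\item Bounded sequences have weakly convergent subsequences if $X$ is reflexive, and weak-star convergent subsequences if $X$ is the dual of a separable Banach space.
\item Finite-dimensional real affine subspaces are boundedly compact, hence closed. If a Banach space is the direct sum of two closed subspaces, then the associated linear projections are continuous.
\end{enumerate}

\begin{defin}
A set $C\subseteq X$ is $\tau$-proper if each bounded sequence in $C$ has a subsequence which $\tau$-converges to a point of $C$.
\end{defin}

\begin{remark}\label{rem:Basic}
\begin{enumerate}[(a)]
\item Boundedly compact sets and $\tau$-sequentially compact sets are $\tau$-proper. By (F3), ws-closed sets in a reflexive space are weakly proper, and by (F1) these include the closed convex sets. Likewise, weak-star sequentially closed sets in the dual of a separable Banach space are weak-star proper.
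\item Along a minimizing sequence, $a_k-b_k$ is bounded. Such a sequence is therefore bounded if one of $(a_k)$, $(b_k)$ is bounded, and also if $(A,B)$ is coercive.
\end{enumerate}
\end{remark}

\section{Auxiliary results}\label{sec:Aux}
The following lemmas are needed only for existence. Their proofs are in the Appendix.

\begin{lem}\label{lem:Direct}
Let $A$ be $\tau$-proper, and let $(A,B)$ have a bounded minimizing sequence. Then $(A,B)$ has a BAP in each of the following cases:
\begin{enumerate}[(a)]
\item $B$ is $\tau$-proper;
\item $B$ is proximinal with respect to $A$, and $d(\cdot,B)$ is $\tau$-lower semicontinuous.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:Local}
Let $C$ be closed and convex. If $C\cap D$ is ws-compact for some closed ball $D$ of positive radius centered at a point of $C$, then $C$ is weakly proper.
\end{lem}

\begin{lem}\label{lem:Closed}
The set $A-B$ is closed in each of the following cases:
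\begin{enumerate}[(a)]
\item $X$ is a Banach space, $A$ and $B$ are affine subspaces with linear parts $\wt A$ and $\wt B$, $X=\wt A\oplus F$ with $\wt A$ and $F$ closed, and $\Pi_F(\wt B)$ is closed, where $\Pi_F$ is the projection onto $F$ along $\wt A$;
\item $A$ and $B$ are affine subspaces, $A$ is closed, and either $B$ has finite dimension or $A$ has finite codimension;
\item $A$ and $B$ are polyhedral.
\end{enumerate}
\end{lem}

\section{Uniqueness of the best approximation pair}\label{sec:Unique}
In this section $A_1,\dots,A_m$ and $B_1,\dots,B_n$ are convex subsets of $X$, not necessarily closed, and the sets
\[
A:=\bigcap_{i=1}^m A_i,\qquad B:=\bigcap_{j=1}^n B_j
\]
are assumed to be nonempty and disjoint.

\begin{prop}\label{prop:Mid}
If $(a_0,b_0)$ and $(a_1,b_1)$ are distinct BAPs for $(A,B)$, then there are $i$ and $j$ such that
\[
[a_0,a_1]\subseteq A_i\setminus\Int(A_i),\qquad [b_0,b_1]\subseteq B_j\setminus\Int(B_j).
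\]
If $X$ is strictly convex, then these intervals are nondegenerate and strictly parallel.
\end{prop}

\begin{proof}
Put $a:=\frac12(a_0+a_1)\in A$, $b:=\frac12(b_0+b_1)\in B$ and $w:=b-a\ne0$. Since $w$ is the midpoint of $b_0-a_0$ and $b_1-a_1$, its norm is at most $\dist(A,B)$, hence equal to $\dist(A,B)$. The shorter vectors $(1-t)w$, $0<t\le1$, are thus not in $B-A$, and so
\begin{equation}\label{eq:Exit}
a+tw\notin A\quad\text{and}\quad b-tw\notin B\qquad(0<t\le1).
\end{equation}

By \eqref{eq:Exit}, $a\notin\Int(A)=\bigcap_{i=1}^m\Int(A_i)$. Fix $i$ with $a\notin\Int(A_i)$. If some $x\in[a_0,a_1]$ were in $\Int(A_i)$, then, with $x':=2a-x\in[a_0,a_1]$, the set $\frac12(\Int(A_i)+x')$ would be an open subset of $A_i$ containing $a$. Hence $[a_0,a_1]\subseteq A_i\setminus\Int(A_i)$. The same argument at $b$ gives $j$.

Let $X$ be strictly convex. The vectors $b_0-a_0$, $b_1-a_1$ and their midpoint $w$ have the same norm, so they coincide. Thus $v:=a_1-a_0=b_1-b_0$, and $v\neq0$ because the BAPs are distinct. If $w$ were a real multiple of $v$, then $a+tw\in[a_0,a_1]\subseteq A$ for small $t>0$, contrary to \eqref{eq:Exit}. So the intervals lie on the disjoint lines $a+\R v$ and $a+w+\R v$ of the plane $a+\R v+\R w$.
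\end{proof}

\begin{thm}[{\cite[Theorem 4.2]{RC}}]\label{thm:Sets}
If all the sets $A_i$ and $B_j$ are strictly convex, then $(A,B)$ has at most one BAP, and so exactly one when $\dist(A,B)$ is attained.
\end{thm}

\begin{proof}
For two distinct BAPs, at least one of the intervals in Proposition \ref{prop:Mid} is nondegenerate. The corresponding set $A_i$ or $B_j$ is then not strictly convex.
\end{proof}

\begin{thm}[{\cite[Theorem 4.5]{RC}}]\label{thm:Norm}
Let $X$ be strictly convex. Assume that every pair of indices $(i,j)$ satisfies at least one of the following:
\begin{enumerate}[(I)]
\item $A_i$ is strictly convex;
\item $B_j$ is strictly convex;
\item no nondegenerate interval in $\partial A_i$ is strictly parallel to a nondegenerate interval in $\partial B_j$.
\end{enumerate}
Then $(A,B)$ has at most one BAP, and so exactly one when $\dist(A,B)$ is attained.
\end{thm}

\begin{proof}
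For two distinct BAPs, the pair $(i,j)$ of Proposition \ref{prop:Mid} violates (I), (II) and (III), since $C\setminus\Int(C)\subseteq\partial C$ for every set $C$.
\end{proof}

\begin{remark}\label{rem:Unique}
\begin{enumerate}[(i)]
\item The separate ingredients are known. Averaging two BAPs, and moving $a$ towards $b$ to see that $a\in\partial A$, occur in \cite[Lemma 15, Proposition 16]{CMR} and \cite[Lemmas 3.5, 3.6]{RC}. The equality $b_0-a_0=b_1-a_1$ is the classical uniqueness of a point of least norm in the convex set $B-A$. It is used in \cite[Lemma 3.9, Proposition 4.8]{RC}, the latter building on \cite{Xu83}; see also \cite{SRE}. The reflection step is the usual proof of the line segment principle, cf.\ \cite[Theorem 6.1]{Rock}. According to \cite{RC}, the case $m=n=1$ of Theorem \ref{thm:Sets} is essentially \cite[Theorem 4.1]{Luo}.
\item The saving comes from choosing $i$ and $j$ at the midpoints and from using \eqref{eq:Exit} a second time to exclude collinearity. In particular, $\dist(\partial A,\partial B)$ plays no role. The whole of $[a_0,a_1]$ is placed in a single $\partial A_i$, whereas the pigeonhole argument in \cite{RC} provides a subinterval.
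\end{enumerate}
\end{remark}

\section{Existence of a best approximation pair}\label{sec:Exist}
For a Voronoi cell a BAP can be written down, whatever the norm.

\begin{prop}\label{prop:Voronoi}
If $(a,p)$ is a BAP for $(A,P)$, then $(a,\frac12(a+p))$ is a BAP for $(A,V(P,A))$.
\end{prop}

\begin{proof}
Let $\rho:=\dist(A,P)$. By the triangle inequality,
\[
\rho\le d(z,A)+d(z,P)\qquad(z\in X).
\]
For $z\in V(P,A)$ this gives $d(z,A)\ge\rho/2$. For $z=\frac12(a+p)$ both summands are at most $\rho/2$, so both equal $\rho/2$. This point therefore lies in $V(P,A)$, at distance $\rho/2$ from $a$.
\end{proof}

The conditions below carry the same numbers as in \cite{RC}, where the earlier sources of the classical ones are listed.

\begin{thm}[{\cite[Theorem 5.1]{RC}}]\label{thm:Exist}
Nonempty subsets $A$ and $B$ of a normed space $X$ have a BAP under any one of the following conditions:
\begin{enumerate}[(i)]
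\item $A$ meets $B$;
\item $A-B$ has an element of least norm;
\item $A$ is ws-compact, $B$ is closed and convex, and each point of $B$ is the center of a closed ball of positive radius which meets $B$ in a ws-compact set;
\item $A$ is compact, and $B$ is a locally compact closed convex set;
\item $A$ is ws-compact, and $B$ is convex and proximinal with respect to $A$;
\item $B$ is proximinal with respect to the compact set $A$;
\item $B$ is bounded and proximinal with respect to the boundedly compact set $A$;
\item both sets are boundedly compact, and at least one is bounded;
\item both sets are ws-compact;
\item both sets are compact;
\item $A\times B$ meets every closed ball about the origin of $X^2$ in a ws-compact set, and either $A\cup B$ is bounded or $(A,B)$ is coercive;
\item $X$ is reflexive, both sets are ws-closed, and $(a_k)$ has a bounded subsequence for some minimizing sequence $((a_k,b_k))$;
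\item $X$ is reflexive, $B$ is ws-closed, and $A$ is ws-compact (or bounded and ws-closed);
\item $X$ is reflexive, $A$ is a bounded weakly closed set, and $B$ is a closed convex set;
\item $X$ is reflexive, both sets are closed and convex, and $A$ is bounded;
\item $X$ is reflexive, both sets are ws-closed, and $(A,B)$ is coercive;
\item $X$ is reflexive, both sets are closed and convex, and $(A,B)$ is coercive;
\item $X$ is reflexive and $A-B$ is ws-closed;
\item $X$ is reflexive, both sets are convex, and $A-B$ is closed;
\item $X$ is reflexive, $A=\wt A+\wh A$ and $B=\wt B+\wh B$, with $\wt A$, $\wt B$ ws-compact and $\wh A-\wh B$ ws-closed;
\item $X$ is reflexive, and $A$, $B$ are affine subspaces as in Lemma \ref{lem:Closed}(a);
\item $X$ is reflexive, both sets are affine subspaces, $A$ is closed, and $B$ has finite dimension;
\item $X$ is reflexive, both sets are affine subspaces, and $A$ is closed and has finite codimension;
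\item $X$ is the dual of a separable Banach space and, in the weak-star topology, $A$ is sequentially compact and $B$ is sequentially closed;
\item both sets are polyhedral, in a real Hilbert space;
\item $X$ is a Hilbert space, $A$ is ws-closed, and $B=V(\{p\},A)$ with $p\notin A$;
\item $X$ is a Hilbert space, $A$ is a closed hyperplane, and $B$ is the solid paraboloid $V(\{p\},A)$ with $p\notin A$;
\item $X$ is reflexive, and both sets are generalized hypercylinders with ws-compact bases;
\item both sets are affine subspaces of finite dimension;
\item $\dim X<\infty$, both sets are closed, and either $A\cup B$ is bounded or $(A,B)$ is coercive;
\item $\dim X<\infty$, $A$ is closed, and $B=V(P,A)$ with $P$ nonempty and bounded;
\item both sets are polyhedral, in a finite-dimensional Euclidean space.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:BAP}, a BAP exists if and only if $A-B$ has an element of least norm. This settles (i) and (ii). The other conditions fall into four groups.

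\smallskip\noindent
\emph{Two proper sets: {\rm(iii), (iv), (viii)--(xvii), (xxiv), (xxx)}.}
Apply Lemma \ref{lem:Direct}(a), with the weak-star topology in (xxiv) and the weak topology otherwise. A bounded minimizing sequence exists by (F2) and Remark \ref{rem:Basic}(b), after passing to a subsequence in (xii). The set $B$ in (iii) and (iv) is proper by Lemma \ref{lem:Local}. In (xi) both sets are proper, as one sees by pairing a bounded sequence in one set with a constant sequence in the other. All the remaining sets are proper by Remark \ref{rem:Basic}(a).

\smallskip\noindent
\emph{One proximinal set: {\rm(v)--(vii)}.}
Apply Lemma \ref{lem:Direct}(b), with the weak topology in (v) and the norm topology otherwise. Here $A$ is proper and one of the sets is bounded. The function $d(\cdot,B)$ is continuous, and in (v) it is also convex, so (F1) applies.

\smallskip\noindent
\emph{Conditions on the difference: {\rm(xviii)--(xxiii), (xxv), (xxviii), (xxix), (xxxii)}.}
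It suffices to write $A-B=E-K$ with $E$ weakly proper and $K$ ws-compact, because Lemma \ref{lem:Direct}(a) for $(E,K)$ then gives an element of least norm in $A-B$. In (xx) take $E:=\wh A-\wh B$ and $K:=\wt B-\wt A$. Do the same in (xxviii), with $\wh A,\wh B$ the two lines and $\wt A,\wt B$ the translated bases; here $E$ is proper by (F4). In all other cases take $E:=A-B$ and $K:=\{0\}$. This $E$ is proper by (F3) in (xviii) and by (F4) in (xxix). In the cases which remain, it is a convex subset of a reflexive space and is closed, by assumption or by Lemma \ref{lem:Closed}; hence it is proper.

\smallskip\noindent
\emph{Voronoi cells: {\rm(xxvi), (xxvii), (xxxi)}.}
In each case $X$ is reflexive, $A$ is ws-closed, and $B=V(P,A)$ with $P$ compact. (In (xxxi), replacing $P$ by its closure does not change the cell.) The pair $(P,A)$ has a BAP by (xiii), and Proposition \ref{prop:Voronoi} turns it into a BAP for $(A,B)$.
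\end{proof}

\begin{remark}\label{rem:Exist}
\begin{enumerate}[(a)]
\item The proof gives more than was stated. Parts (xxv)--(xxvii) hold in every reflexive space, and in (xxvi) the site $\{p\}$ may be any nonempty ws-compact set. Part (xxviii) holds in every normed space.
\item Lemma \ref{lem:Direct} is the classical direct method. Its two cases correspond to \cite[Lemma 3.11]{RC} and to the argument for Xu's result \cite[Theorem 4]{Xu88} given in \cite[Theorem 5.1(v)]{RC}. For nearest points to a single set, a simultaneous treatment of several topologies appears in \cite{Deutsch}. The passage to $A-B$ is classical, see \cite{Pai}, and the regrouping used for (xx) and (xxviii) is taken from \cite{RC}. Lemma \ref{lem:Local} is essentially \cite[Lemma 3.14]{RC}, with a shorter proof.
\item The assertions of Lemma \ref{lem:Closed} are known. The affine cases occur in the proof of \cite[Theorem 5.1]{RC}, and the polyhedral case follows from \cite[Corollary 19.3.2]{Rock} in finite dimensions and from \cite[Proposition 2.11]{LYY} in general. Our proof combines the preimage identity used for subspaces in \cite[Lemma 2.13]{LYY} with Fourier--Motzkin elimination \cite[Section 12.2]{Schrijver}.
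\item The inequality behind Proposition \ref{prop:Voronoi} is the familiar reason why a Voronoi cell contains all points within $\frac12\dist(A,P)$ of its site. We do not know of an earlier use of it for the BAP problem.
\end{enumerate}
\end{remark}

\section{Illustrative examples and counterexamples}\label{sec:Examples}

\begin{example}
The index in Proposition \ref{prop:Mid} cannot be selected at an endpoint. In the Euclidean plane, view $A:=[0,1]\times[-1,0]$ as an intersection of four half-planes, and let $B:=A+(0,2)$. The BAPs are $((t,0),(t,1))$, $0\le t\le1$. The point $a_0:=(0,0)$ is on the boundary of the half-plane $x_1\ge0$, but $a_1:=(1,0)$ is not. The midpoint singles out the correct half-plane, $x_2\le0$.
\end{example}

\begin{example}
Finiteness of the families was used only in the equality $\Int(A)=\bigcap_i\Int(A_i)$ and its analogue for $B$, and it cannot be dropped. The Euclidean discs $x_1^2+x_2^2+2kx_2\le1$, $k\in\mathbb Z$, are strictly convex and their intersection is $A=[-1,1]\times\{0\}$. With $B:=A+(0,1)$ there are infinitely many BAPs.
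\end{example}

\begin{example}
The proof of (xxvi) in \cite{RC} uses the convexity of the cell, which may fail for other norms. In $(\R^2,\|\cdot\|_\infty)$ let $P:=\{(0,0)\}$ and $A:=\{(2,0)\}$. Then $V(P,A)$ contains $(2,2)$ and $(2,-2)$ but not $(2,0)$. Proposition \ref{prop:Voronoi} still applies and gives the BAP $((2,0),(1,0))$.
\end{example}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:Direct}]
Take a bounded minimizing sequence and pass to a subsequence along which $a_k\to a\in A$ in $\tau$. In case (a) we may also assume that $b_k\to b\in B$ in $\tau$, and (F1) gives $\|a-b\|\le\liminf\|a_k-b_k\|=\dist(A,B)$. In case (b) let $b$ be a point of $B$ nearest to $a$. Then
\[
\|a-b\|=d(a,B)\le\liminf d(a_k,B)\le\lim\|a_k-b_k\|=\dist(A,B).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Local}]
After a translation, the center of $D$ is $0\in C$. Given a bounded sequence $(x_k)$ in $C$, choose $\lambda\in(0,1)$ so small that $\lambda x_k\in D$ for all $k$. By convexity $\lambda x_k\in C\cap D$. Hence $(\lambda x_k)$, and with it $(x_k)$, has a weakly convergent subsequence. The limit of the latter is in $C$ by (F1).
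\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Closed}]
Let $T$ be a continuous real-linear map from $X$ to a normed space, with $A+\ker T=A$. Then
\[
A-B=T^{-1}(TA-TB),
\]
because $Tx=Ta-Tb$ with $a\in A$, $b\in B$ implies $x+b\in a+\ker T\subseteq A$. So it is enough to find such a $T$ for which $TA-TB$ is closed.

In (a) take $T:=\Pi_F$; then $TA-TB$ is a translate of $\Pi_F(\wt B)$. In (b) take the quotient map by the linear part of $A$; then $TA-TB$ is a finite-dimensional affine subspace. Both cases now follow from (F4).

In (c) let $T:=(g_1,\dots,g_r)$ list the functionals which define $A$ and $B$. The sets $TA$ and $TB$ are cut out of the finite-dimensional space $Z:=T(X)\subseteq\R^r$ by the corresponding inequalities. A point $z\in Z$ lies in $TA-TB$ exactly when the finite system of linear inequalities ``$y\in TB$, $z+y\in TA$'' has a solution $y\in Z$. Let $t$ be one coordinate of $y$ in a basis of $Z$. Each inequality involving $t$ reads $t\ge l_i$ or $t\le u_j$, with $l_i$ and $u_j$ affine in the other variables, and a suitable $t$ exists if and only if $l_i\le u_j$ for all $i,j$. Eliminating the coordinates of $y$ in turn leaves finitely many non-strict linear inequalities in $z$. Thus $TA-TB$ is closed.
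\end{proof}

\end{document}
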